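# THE TAIL OF THE K-NORM IN KERNEL-BASED ONLINE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest $K$-norm ever reached by unregularized kernel-based online gradient descent for least squares. For bounded noise and step sizes proportional to $t^{-\theta}$, $\frac12<\theta<1$, we prove that the average of $J$ independent runs exceeds norm $R$ with probability at most $\exp(-(c-o(1))JR^{2/(1-\theta)})$, and we find the best constant $c$ valid for all kernels. The order $JR^{2/(1-\theta)}$ is exact for Gaussian and Sobolev kernels. For polynomial kernels a further factor $\log R$ appears, and we determine the constant in that case too.

*2020 Mathematics Subject Classification.* Primary: 68Q32, 62L20; Secondary: 60F10.

*Key words and phrases.* Learning theory, online gradient descent, distributed learning, large deviations.

## 1. Introduction.

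Online gradient descent in a reproducing kernel Hilbert space was analysed with a regularization term in [15], and without one in [16, 9]. Distributed versions, which average independent runs, are studied in [4, 11]. Without regularization nothing in the algorithm limits the size of the iterates $f_t$, so the error analysis depends on estimates of $\|f_t\|_K$.

In [4], Chen uses two such estimates. If $|y|\le M$, every data stream satisfies $\|f_t\|_K^2\le M^2\sum_{s<t}\eta_s$, where $\eta_s$ are the step sizes. This bound tends to infinity. On the other hand, $\mathbb E\|f_t\|_K$ stays bounded when $\eta_t\propto t^{-\theta}$ with $\theta>\frac12$. We ask what lies between these statements: *how unlikely is it that the $K$-norm ever exceeds a large level $R$, and how does this depend on the kernel and on the number of machines?*

The estimates known to us are at best sub-Gaussian. The closest is in [10], where Lei, Shi and Guo bound the squared norms of the first $n$ iterates by $C\log(n/\delta)$ with probability $1-\delta$. Exponential supermartingale bounds for stochastic gradient methods and stochastic approximation appear in [12, 5]. The large deviation results in [2, 1] concern other limits, in which time tends to infinity or the step size tends to zero, and [7] treats spikes in neural network training. For bounded noise we replace $\log(n/\delta)$ by $(\log(1/\delta)/J)^{1-\theta}$, with the best possible constant, and we prove matching lower bounds.

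Two earlier ideas lie behind the answer. For Rademacher sums, Montgomery-Smith [14] showed that one should bound about $\log(1/\delta)$ terms deterministically and treat the rest as sub-Gaussian. For scalar random recursions, Goldie and Grübel [8] found logarithmic factors in the tail exponent, caused by long runs of steps that barely contract. Our main task is to decide how cheaply independent data can sustain growth when the gain at each step depends on the current function. Sometimes they cannot sustain it at all: if the data distribution has finite support, every trajectory is bounded [13].

Let $X\subset\mathbb R^d$ be compact and let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. We assume throughout that
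$$f_\rho\in\mathcal H_K,\qquad \varepsilon:=y-f_\rho(x)\ \text{ satisfies }\ |\varepsilon|\le\sigma\ \text{ almost surely}.$$
If $|y|\le M$, one may take $\sigma=2M$. We call the noise a *fair sign* if $\varepsilon$ is independent of $x$ and equals $\pm\sigma$ with equal probabilities.

For a probability measure $\nu$ on $X$, write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $L_\nu f=\int f(x)K_x\,d\nu(x)$. This operator is positive on both $L^2(\nu)$ and $\mathcal H_K$, with norm at most $\kappa^2$. It satisfies $\langle L_\nu f,g\rangle_K=\langle f,g\rangle_\nu$ for $g\in\mathcal H_K$.

Each of $J\ge1$ machines receives its own independent samples from $\rho$ and computes
$$f^j_1=0,\qquad f^j_{t+1}=f^j_t-\eta_t\big(f^j_t(x^j_t)-y^j_t\big)K_{x^j_t},\tag{1}$$
where $\eta_t=\frac1\mu t^{-\theta}$, $\mu\ge\kappa^2$ and $\frac12<\theta<1$. We study
$$\bar f_t=\frac1J\sum_{j=1}^Jf_t^j,\qquad P_J(R)=\mathbb P\Big(\sup_{t\ge1}\|\bar f_t\|_K>R\Big).$$

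## 2. Main result.

Define
$$B=\|f_\rho\|_K^2+\kappa^2\sigma^2\sum_{t\ge1}\eta_t^2,\qquad T_R=\Big(\frac{2(1-\theta)\mu R^2}{\sigma^2}\Big)^{\frac1{1-\theta}},$$
$$c_\theta=\frac12\left(\int_0^12m\Big(\frac m{\operatorname{artanh}m}\Big)^{\frac{1-\theta}\theta}dm\right)^{-\frac\theta{1-\theta}}.$$
By Lemma 3.1 below, no stream reaches norm $R$ in fewer than $(1-o(1))T_R$ steps. The inequality between power means gives $\frac12<c_\theta<\int_0^1\operatorname{artanh}m\,dm=\log2$.

**Theorem 2.1.** *For every $J\ge1$ and $R>0$,*
$$\mathbb P\Big(\sup_{t\ge1}\|\bar f_t-f_\rho\|_K^2>B+R^2\Big)\le\exp(-c_\theta JT_R).$$
*In particular, $-\log P_J(R)\ge(c_\theta-o(1))JT_R$ as $R\to\infty$, uniformly in $J$.*

Solving for $R$ gives a confidence bound.

**Corollary 1.** *For $0<\delta<1$, with probability at least $1-\delta$,*
$$\sup_{t\ge1}\|\bar f_t-f_\rho\|_K^2\le B+\frac{\sigma^2}{2(1-\theta)\mu}\Big(\frac{\log(1/\delta)}{c_\theta J}\Big)^{1-\theta}.$$

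The proof of Theorem 2.1 allows the prediction at every step to take its worst possible value. Even so, one fixed problem with independent data attains the constant.

**Theorem 2.2.** *There are a compact set $X\subset\mathbb R^2$, a Mercer kernel $K$ and a measure $\rho$, with $f_\rho=0$ and fair sign noise, such that for all $\theta\in(\frac12,1)$, $\mu\ge\kappa^2$ and $J\ge1$,*
$$\lim_{R\to\infty}\frac{-\log P_J(R)}{JT_R}=c_\theta .$$

The order is also attained by commonly used kernels, for any nondegenerate noise.

**Theorem 2.3.** *Let $K$ be a Gaussian kernel, or let $\mathcal H_K$ be the restriction to $X$ of $H^s(\mathbb R^d)$, $s>d/2$, with an equivalent norm. Suppose that on some cube in $X$ the measure $\rho_X$ dominates a positive multiple of Lebesgue measure and $\mathbb E(\varepsilon^2|x)\ge\sigma_0^2>0$. Then there are $C$ and $R_0$ such that, for all $J\ge1$ and $R\ge R_0$,*
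$$\exp(-CJT_R)\le P_J(R)\le\exp(-\tfrac12JT_R).$$

We do not determine the exact constant for these two families. For polynomial kernels the order changes, and the constant can be found.

**Theorem 2.4.** *Let $K(x,x')=(1+x\cdot x')^p$ on $X=[-1,1]^d$, where $p\ge1$ is an integer. Suppose that $\rho_X$ has a density between two positive constants and that the noise is a fair sign. Then for every $J\ge1$,*
$$\lim_{R\to\infty}\frac{-\log P_J(R)}{JT_R\log R}=\frac1p .$$

## 3. Proof of main result.

Write $T=T_R$, $g_t^j=f_t^j-f_\rho$ and $\bar g_t=\bar f_t-f_\rho$. We omit $j$ when one machine is considered, so that
$$g_1=-f_\rho,\qquad g_{t+1}=g_t-\eta_t(g_t(x_t)-\varepsilon_t)K_{x_t}.$$
Since $T_{R+O(1)}\sim T_R$, it suffices to prove the statements about $P_J(R)$ with $\bar g_t$ in place of $\bar f_t$. We make this replacement from now on.

For $|m|\le1$ and $\beta\ge0$ let
$$I(m)=\int_0^m\operatorname{artanh}u\,du,\qquad\Lambda(\beta)=\max_{|m|\le1}\Big\{\frac{\beta m^2}2-I(m)\Big\}.$$
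Here $I(m)$ is the relative entropy of a sign of mean $m$ with respect to a fair one, and $\log\cosh u=\max_m\{um-I(m)\}$. The function $\Lambda$ is the pressure of the Curie–Weiss model [6]. It is nonnegative and nondecreasing. Since $\psi(m)=\operatorname{artanh}(m)/m$ increases from $1$ to $\infty$ on $(0,1)$, we have $\Lambda(\beta)=0$ for $\beta\le1$. For $\beta>1$ the maximum is attained where $\psi(m)=\beta$.

**Lemma 3.1.** *Put $v_t=(1-\eta_t\kappa^2)g_t(x_t)$ and $\xi_t=2\eta_tv_t(\varepsilon_t-v_t)$. Then*
$$\|g_{t+1}\|_K^2\le\|g_t\|_K^2+\xi_t+\kappa^2\sigma^2\eta_t^2,\qquad\xi_t\le\tfrac12\sigma^2\eta_t,\tag{2}$$
*and consequently*
$$\|g_{n+1}\|_K^2\le B+R^2(n/T)^{1-\theta}.\tag{3}$$
*If $\mathcal F_t$ is generated by the samples before time $t$, then for $\tau>0$,*
$$\log\mathbb E(e^{\tau\xi_t}|\mathcal F_t)\le\Lambda(\tau\sigma^2\eta_t).\tag{4}$$

**Proof.** With $a=g_t(x_t)$ and $\gamma=\eta_t\kappa^2\le1$, the reproducing property gives
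$$\|g_{t+1}\|_K^2-\|g_t\|_K^2\le\eta_t\big[-(2-\gamma)a^2+2(1-\gamma)a\varepsilon_t+\gamma\varepsilon_t^2\big].$$
Now (2) follows from $2-\gamma\ge2(1-\gamma)^2$ and $2v(\varepsilon-v)\le\varepsilon^2/2$. Summing (2) and using $\sum_{t\le n}\eta_t\le n^{1-\theta}/((1-\theta)\mu)$ gives (3).

Given $\mathcal F_t$ and $x_t$, the noise has mean zero and lies in $[-\sigma,\sigma]$. So the conditional logarithmic moment generating function of $\xi_t$ at $\tau$ is at most
$$\log\cosh(2\tau\eta_t\sigma v_t)-2\tau\eta_tv_t^2=\max_m\{2\tau\eta_t(\sigma mv_t-v_t^2)-I(m)\}\le\Lambda(\tau\sigma^2\eta_t).$$
Averaging over $x_t$ proves (4). ∎

**Lemma 3.2.** *Let $s_*=(2c_\theta)^{1/\theta}$, and define $m_*:(0,s_*)\to(0,1)$ by $\psi(m_*(s))=2c_\theta s^{-\theta}$. Then*
$$(1-\theta)\int_0^{s_*}m_*^2s^{-\theta}ds=1,\qquad\int_0^{s_*}I(m_*)\,ds=c_\theta,\qquad\int_0^\infty\Lambda(2c_\theta s^{-\theta})\,ds=\frac{c_\theta}{1-\theta}-c_\theta .$$

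**Proof.** The function $m_*$ is decreasing, with inverse $s(m)=s_*\psi(m)^{-1/\theta}$. The definition of $c_\theta$ says that $\int_0^12m\psi(m)^{1-1/\theta}dm=s_*^{\theta-1}$. By Fubini's theorem the first two expressions equal
$$\int_0^12m\,s(m)^{1-\theta}dm=1\qquad\text{and}\qquad\int_0^1m\psi(m)s(m)\,dm=\tfrac12s_*^\theta=c_\theta .$$
The third integrand equals $c_\theta s^{-\theta}m_*^2-I(m_*)$ for $s<s_*$ and vanishes for $s\ge s_*$. ∎

**Proof of Theorem 2.1.** Put $\beta_t=\tau\sigma^2\eta_t$. By (4) and the independence of the machines,
$$\exp\Big(\sum_{i<t}\Big[\tau\sum_{j=1}^J\xi_i^j-J\Lambda(\beta_i)\Big]\Big)$$
is a positive supermartingale starting at $1$. By Ville's inequality, it ever reaches a level $a$ with probability at most $1/a$. If $\|\bar g_t\|_K^2>B+R^2$, then convexity and (2) give $\sum_{i<t}\sum_j\xi_i^j>JR^2$. Hence
$$\mathbb P\Big(\sup_t\|\bar g_t\|_K^2>B+R^2\Big)\le\exp\Big(-J\Big[\tau R^2-\sum_{t\ge1}\Lambda(\beta_t)\Big]\Big).$$
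Choose $\tau=2c_\theta\mu T^\theta/\sigma^2$. Then $\tau R^2=c_\theta T/(1-\theta)$ and $\beta_t=2c_\theta(t/T)^{-\theta}$. The terms $\Lambda(\beta_t)$ are nonincreasing, so their sum is at most $T\int_0^\infty\Lambda(2c_\theta s^{-\theta})ds$. By Lemma 3.2 the bracket is at least $c_\theta T$. ∎

For the lower bounds we change the measure. Let every machine draw its $t$-th sample independently from a law $\rho_t\ll\rho$, with density $D_t$ and marginal $\nu_t$. Denote the new probability and expectation by $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$. The mean $G_t=\tilde{\mathbb E}g_t=\tilde{\mathbb E}\bar g_t$ satisfies
$$G_1=-f_\rho,\qquad G_{t+1}=G_t-\eta_tL_{\nu_t}G_t+\eta_t\tilde{\mathbb E}(\varepsilon_tK_{x_t}).\tag{5}$$
Because of the pathwise bound (3), it is enough to make this mean large.

**Lemma 3.3.** *Fix $\alpha,C_0>0$. There is $c>0$, independent of $J$ and $R\ge1$, with the following property. If $n\le C_0T$ and $\|G_{n+1}\|_K\ge(1+\alpha)R$, then*

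*(a) $P_J(R)\ge cD^{-Jn}$ whenever $D_t\le D$ for all $t\le n$;*

*(b) $P_J(R)\ge\frac c2\exp\big(-JH-\sqrt{2JV/c}\big)$, where $H=\sum_{t\le n}\tilde{\mathbb E}\log D_t$ and $V=\sum_{t\le n}\tilde{\mathbb E}(\log D_t)^2$.*

**Proof.** Let $E=\{\|\bar g_{n+1}\|_K>R\}$. By (3), $\|\bar g_{n+1}\|_K\le C_1R$ almost surely, where $C_1^2=B+C_0^{1-\theta}$. Thus
$$(1+\alpha)R\le\tilde{\mathbb E}\|\bar g_{n+1}\|_K\le R+C_1R\,\tilde{\mathbb P}(E),$$
and $\tilde{\mathbb P}(E)\ge c:=\alpha/C_1$. Let $Z$ be the logarithmic likelihood ratio of the $Jn$ samples. Then $\mathbb P(E)\ge\tilde{\mathbb E}(1_Ee^{-Z})$, which gives (a). Under $\tilde{\mathbb P}$ the variable $Z$ has mean $JH$ and variance at most $JV$. So it exceeds $JH+\sqrt{2JV/c}$ with probability at most $c/2$, which gives (b). ∎

The next lemma produces growth at the full rate. It uses eigenfunctions whose modulus is almost constant and whose eigenvalues can be adjusted with almost no change of direction.

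**Lemma 3.4.** *Let the noise be a fair sign and let $0<\chi\le1$. Suppose that for each $\ell>0$ and all large $R$ there is a probability measure $\nu_{R,\ell}\ll\rho_X$ such that $L_{\nu_{R,\ell}}$ has an eigenvalue $\lambda_{R,\ell}$ with an eigenfunction $e_{R,\ell}$ of $K$-norm one. Suppose that, as $R\to\infty$ with $\ell,\ell'$ fixed,*
$$\sqrt{\lambda_{R,\ell}}\sim\frac{\sigma\ell}R,\qquad\int|e_{R,\ell}|\,d\nu_{R,\ell}\sim\frac{\chi\sigma\ell}R,\qquad\|e_{R,\ell}-e_{R,\ell'}\|_K\to0.\tag{6}$$
*Let $m:(0,\bar s]\to(0,1]$ be a step function with $\chi^2(1-\theta)\int_0^{\bar s}m^2s^{-\theta}ds>1$, and put $n=\lfloor\bar sT\rfloor$. Then there is a positive step function $\ell(\cdot)$, independent of $R$, for which the densities*
$$D_t=\frac{d\nu_{R,\ell(t/T)}}{d\rho_X}(x)\Big(1+m(t/T)\,\frac\varepsilon\sigma\operatorname{sign}e_{R,\ell(t/T)}(x)\Big)\tag{7}$$
*give $\liminf_{R\to\infty}\|G_{n+1}\|_K/R>1$. Here $\operatorname{sign}0=1$.*

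**Proof.** Choose $0=s_0<\dots<s_N=\bar s$ so that $m$ has a constant value $m_i$ on $(s_{i-1},s_i]$. Put
$$\zeta_i=\Big((1-\theta)\int_0^{s_i}m^2s^{-\theta}ds\Big)^{1/2},\qquad u_i=1-\frac{\zeta_{i-1}}{\zeta_i},\qquad\ell_i=\frac{m_i}{2\zeta_i},$$
and let $\ell(s)=\ell_i$ on $(s_{i-1},s_i]$.

Consider the stage $s_{i-1}T<t\le s_iT$, with its measure $\nu$, eigenvalue $\lambda$ and eigenfunction $e$. By (5),
$$\langle G_{t+1},e\rangle_K=(1-\eta_t\lambda)\langle G_t,e\rangle_K+\eta_t\sigma m_i\int|e|\,d\nu .$$
By (6), the fixed point of this recursion is $(2\chi\zeta_i+o(1))R$. Summing over the stage,
$$\lambda\sum_t\eta_t\to2\ell_i^2\big(s_i^{1-\theta}-s_{i-1}^{1-\theta}\big)=\frac{\zeta_i^2-\zeta_{i-1}^2}{2\zeta_i^2}=u_i-\frac{u_i^2}2 .$$
As $\lambda\to0$, it follows that $\prod_t(1-\eta_t\lambda)\to\omega_i:=\exp(-u_i+u_i^2/2)\le1$.

By (3), $\|G_t\|_K=O(R)$ for $t\le n+1$. Passing to the eigenfunction of the next stage therefore changes the inner product by $o(R)$. Also $\|G_1\|_K=o(R)$. By induction, the inner product at the end of stage $i$ is $(\chi w_i+o(1))R$, where
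$$w_0=0,\qquad w_i=2\zeta_i+\omega_i(w_{i-1}-2\zeta_i).$$
This recursion can be written as
$$\zeta_i-w_i=\omega_i(\zeta_{i-1}-w_{i-1})+\zeta_i\big(\omega_i(1+u_i)-1\big).$$
For $0\le u\le1$ we have $0\le\log(1+u)-u+u^2/2\le u^3/3$. Hence $0\le\omega_i(1+u_i)-1\le u_i^3$. With $\Delta=\max_i(\zeta_i-\zeta_{i-1})$, we obtain
$$0\le\zeta_N-w_N\le\sum_i(\zeta_i-\zeta_{i-1})u_i^2\le\sqrt\Delta+\Delta\zeta_N .$$
In the last step we used $u_i\le1$ when $\zeta_i\le\sqrt\Delta$, and $u_i^2\le\Delta$ otherwise. Since $\chi\zeta_N>1$, a sufficiently fine partition gives $\chi w_N>1$. ∎

**Proof of Theorem 2.2.** Let $a_1,b_1,a_2,b_2,\dots$ be an orthonormal basis of a Hilbert space. An input consists of signs $r=(r_l)_{l\ge1}$, a level $i\ge1$ and a number $\gamma\in[0,1]$. Define
$$\Phi(r,i,\gamma)=\sum_{l\ge1}4^{-l}r_la_l+2^{-i}(a_i-\gamma b_i),\qquad K(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$
Identify $r$ with a point of the Cantor set and $(i,\gamma)$ with the number $2^{-i}(1+\gamma/2)$. Adjoin the points with second coordinate $0$, at which the last term of $\Phi$ is omitted. Then $X\subset\mathbb R^2$ is compact and $\Phi$ is continuous. The vectors $\Phi(x)$ span a dense subspace, so we may identify the Hilbert space with $\mathcal H_K$.

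Under $\rho_X$, let the signs be fair, let level $i$ have probability $2^{-i}$, and let $\gamma$ be uniform, all independently. Let $y=\pm\sigma$ be an independent fair sign.

We verify (6) with $\chi=1$. Put
$$k=\lfloor\tfrac14\log_2R\rfloor,\qquad\gamma_0=4^k\sigma\ell/R,$$
so that $\gamma_0$ has order $R^{-1/2}$. Obtain $\nu=\nu_{R,\ell}$ from $\rho_X$ by a single change: given $i=k$, let $\gamma$ be uniform on $[\gamma_0-R^{-1},\gamma_0+R^{-1}]$.

The signs are centred and independent of $(i,\gamma)$, so the plane spanned by $a_k$ and $b_k$ is invariant under $L_\nu$. On this plane,
$$\|ua_k+wb_k\|_\nu^2=16^{-k}u^2+8^{-k}\Big((u-\gamma_0w)^2+\frac{w^2}{3R^2}\Big).\tag{8}$$
Let $\lambda$ be the smaller eigenvalue on the plane, with unit eigenvector $e=ua_k+wb_k$, $w\ge0$. Testing (8) at $(\gamma_0,1)$ gives $\lambda\le(1+o(1))16^{-k}\gamma_0^2$.

The first term of (8) now shows that $u=O(\gamma_0)$, so $\|e-b_k\|_K\to0$. The second shows that $u-\gamma_0w=O(2^{-k/2}\gamma_0)$, so $u\sim\gamma_0$. On inputs with $i\ne k$ we have $|e(x)|=4^{-k}u\sim\sigma\ell/R$. Therefore
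$$(1-2^{-k})4^{-k}u\le\int|e|\,d\nu\le\sqrt\lambda\le(1+o(1))\frac{\sigma\ell}R .$$
Since $k$ does not depend on $\ell$, this proves (6).

Fix $\delta>0$. By Lemma 3.2, a sufficiently fine upper step approximation $m$ of $m_*$, with values in $(0,1]$, satisfies
$$(1-\theta)\int_0^{s_*}m^2s^{-\theta}ds>1,\qquad\int_0^{s_*}I(m)\,ds\le c_\theta+\delta .$$
Apply Lemma 3.4 to $m$. The function $\log(d\nu/d\rho_X)$ equals $\log(R/2)$ with $\nu$-probability $2^{-k}$ and vanishes otherwise, so its first two moments tend to zero. The logarithm of the second factor in (7) has mean $I(m(t/T))$ and a bounded second moment. Thus $H\le(c_\theta+\delta+o(1))T$ and $V=O(T)$.

Lemma 3.3(b) gives $-\log P_J(R)\le(c_\theta+\delta+o(1))JT$. Let $\delta\to0$ and combine this with Theorem 2.1. ∎

**Proof of Theorem 2.3.** The upper bound follows from Theorem 2.1, as $c_\theta>\frac12$.

For the lower bound, we show below that there is $A\ge1$ with the following property. For every large $r$ there are a probability measure $\nu\le A\rho_X$ on the cube, a function $h$ with $|h|\le1$, and $u\in\mathcal H_K$ such that
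$$\|u\|_\nu\le1,\qquad\langle u,h\rangle_\nu\ge\frac1A,\qquad\|u\|_K\le Ar,\qquad\|L_\nu h\|_K\le\frac Ar.\tag{9}$$
Assume this for the moment, and use at every step the density
$$D_t=\frac{d\nu}{d\rho_X}(x)\Big(1+\frac{\sigma_0^2\,h(x)\,\varepsilon}{\sigma\,\mathbb E(\varepsilon^2|x)}\Big)\in[0,2A].$$
Then $\tilde{\mathbb E}(\varepsilon|x)=\sigma_0^2h(x)/\sigma$. Let $n$ be the least integer with $S:=\sum_{t\le n}\eta_t\ge4A^4r^2$, and put $\omega(\lambda)=\prod_{t\le n}(1-\eta_t\lambda)$. Iterating (5) gives
$$G_{n+1}=-\omega(L_\nu)f_\rho+\frac{\sigma_0^2}\sigma F,$$
where $F\in\mathcal H_K$ equals $h-\omega(L_\nu)h$ in $L^2(\nu)$.

Let $\Pi$ be the spectral projection of $L_\nu$ on $L^2(\nu)$ for $[1/S,\infty)$. Since $u=L_\nu^{1/2}v$ for some $v$ with $\|v\|_\nu\le\|u\|_K$, we have $\|u-\Pi u\|_\nu\le Ar/\sqrt S\le1/(2A)$. By (9),
$$\|\Pi h\|_\nu\ge\langle u,\Pi h\rangle_\nu\ge\frac1{2A}.$$
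As $0\le\omega(\lambda)\le e^{-S\lambda}$ on $[0,\kappa^2]$,
$$\frac Ar\|F\|_K\ge\langle F,L_\nu h\rangle_K=\langle F,h\rangle_\nu\ge(1-e^{-1})\|\Pi h\|_\nu^2\ge\frac1{8A^2}.$$
Taking $r$ to be a large constant multiple of $R$, we get $\|G_{n+1}\|_K\ge2R$ with $n=O(T)$. Lemma 3.3(a) then gives the theorem. It remains to prove (9).

*Sobolev spaces.* Let $\nu$ be uniform on the cube, and fix a nonzero smooth function $0\le\varphi\le1$ supported in its interior. Take $u=h=\varphi(x)\cos(r^{1/s}x_1)$. Then $\langle u,h\rangle_\nu\to\frac12\|\varphi\|_\nu^2$. The rapid decay of $\hat\varphi$ gives $\|h\|_{H^s(\mathbb R^d)}=O(r)$ and $\|h\|_{H^{-s}(\mathbb R^d)}=O(1/r)$. Since $\|L_\nu h\|_K=\sup_{\|f\|_K\le1}\langle f,h\rangle_\nu$, (9) follows.

*Gaussian kernels.* After translating and rescaling, $K(x,x')=e^{-|x-x'|^2/2}$ and the cube contains $[-b_0,b_0]^d$ for some $0<b_0\le1$. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_K$.

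Every large $r$ can be written as $r=\sqrt{k!}\,(2/b)^k$ with $k\ge1$ and $b\in[b_0/2,b_0]$. Indeed, varying $b$ covers a factor $2^k$, whereas increasing $k$ by one at $b=b_0$ contributes only a factor $2\sqrt{k+1}/b_0$.

Let $\nu$ be uniform on $[-b,b]\times[-b_0,b_0]^{d-1}$, and write $x_1=b\cos\vartheta$, $0\le\vartheta\le\pi$, on this set. With $\mathsf C_k$ the Chebyshev polynomial of degree $k$, take
$$u(x)=e^{-|x|^2/2}\,\mathsf C_k(x_1/b),\qquad h(x)=e^{(x_1^2-1)/2}\sin((k+1)\vartheta).$$
Both are bounded by $1$ on the support of $\nu$. Since $\int_0^\pi\cos(k\vartheta)\sin((k+1)\vartheta)\sin\vartheta\,d\vartheta=\pi/4$, the inner product $\langle u,h\rangle_\nu$ is a positive constant independent of $k$ and $b$.

The coefficient of $x^{k-2i}$ in $\mathsf C_k$ has modulus at most $2^{k-2i}\binom{k-i}i$. Using $(k-i)!^2\le k!\,(k-2i)!$, we get
$$\|u\|_K^2\le\sum_{0\le i\le k/2}(k-2i)!\Big(\frac2b\Big)^{2k-4i}\binom{k-i}i^2\le r^2\sum_{i\ge0}\frac{(b/2)^{4i}}{i!^2}\le2r^2 .$$
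Next, the moments
$$M_l=\int h(x)e^{-x_1^2/2}x_1^l\,d\nu=\frac{b^l}{4\sqrt e}\int_0^\pi\cos^l\vartheta\,\big(\cos k\vartheta-\cos(k+2)\vartheta\big)\,d\vartheta$$
vanish unless $l=k+2i$ with $i\ge0$, and in that case $|M_l|\le(b/2)^l\binom li$. Both $K$ and $\nu$ are products over the coordinates, and $k!\,(k+2i)!/(k+i)!^2\le\binom{2i}i\le4^i$. Hence
$$\|L_\nu h\|_K^2\le\sum_l\frac{M_l^2}{l!}\le\frac1{r^2}\sum_{i\ge0}\frac{(b^4/4)^i}{i!^2}\le\frac2{r^2}.$$
This proves (9). ∎

**Proof of Theorem 2.4.** Here $\mathcal H_K$ consists of the polynomials of degree at most $p$, and $\|x_1^p\|_K=1$.

*Lower bound for $P_J(R)$.* Fix $p+1$ distinct points of $(-1,1)$. The $p$-th divided difference at these points has coefficients of alternating sign and annihilates polynomials of degree below $p$. Give the points probabilities proportional to the moduli of these coefficients. The interpolant of the alternating signs is then an orthogonal polynomial of degree $p$, and it has constant modulus on the support.

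Spread each atom uniformly over a short interval. This gives a probability measure $\varpi$ with bounded density. Let $Q$ be its monic orthogonal polynomial of degree $p$. As $Q$ depends continuously on the moments, the ratio
$$\chi=\|Q\|_{L^1(\varpi)}/\|Q\|_\varpi$$
can be made arbitrarily close to $1$.

For $0<h<1$ let $\nu_h$ be the law of $(hs,x')$, where $s\sim\varpi$ and $x'$ is independent and uniform on $[-1,1]^{d-1}$. Let $\lambda_h$ be the least eigenvalue of $L_{\nu_h}$ on $\mathcal H_K$. Write a corresponding unit eigenfunction as $e_h=\sum_{i\le p}x_1^iq_i(x')$, where $q_p$ is a constant, chosen nonnegative.

The test function $h^pQ(x_1/h)$ tends to $x_1^p$ in $\mathcal H_K$ as $h\to0$. Thus
$$\lambda_h\le(1+o(1))h^{2p}\|Q\|_\varpi^2.\tag{10}$$
By equivalence of norms on polynomials in $(s,x')$, the coefficients of $h^iq_i$ are $O(\sqrt{\lambda_h})=O(h^p)$. Hence $q_i\to0$ for $i<p$, and so $e_h\to x_1^p$ in $\mathcal H_K$.

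Now $e_h(hs,x')=q_ph^pQ(s)+W_h(s,x')$, where $W_h$ has degree below $p$ in $s$. The two terms are orthogonal in $L^2$, so (10) shows that $W_h$ has $L^2$ norm $o(h^p)$. Therefore
$$\sqrt{\lambda_h}\sim h^p\|Q\|_\varpi,\qquad\int|e_h|\,d\nu_h\sim\chi h^p\|Q\|_\varpi .$$
The choice $h^p=\sigma\ell/(R\|Q\|_\varpi)$ gives (6).

Apply Lemma 3.4 with $m=1$ and any $\bar s>\chi^{-2/(1-\theta)}$. The densities (7) are $O(1/h)=O(R^{1/p})$. By Lemma 3.3(a),
$$-\log P_J(R)\le(\bar s+o(1))\frac{JT\log R}p,$$
and $\bar s$ can be taken arbitrarily close to $1$.

*Upper bound for $P_J(R)$.* By [3], a nonzero polynomial $f$ of degree at most $p$ satisfies
$$\big|\{x\in[-1,1]^d:|f(x)|\le a\}\big|\le C_{d,p}\big(a/\|f\|_\infty\big)^{1/p}.$$
Put $r_0=R/\log R$. For $t\ge2$ we have $1-\eta_t\kappa^2>\frac14$, so $|v_t|<\sigma$ implies $|g_t(x_t)|<4\sigma$. By equivalence of norms, on the event $\|g_t\|_K\ge r_0$,
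$$\mathbb P(|v_t|<\sigma\,|\,\mathcal F_t)\le Cr_0^{-1/p}=:e^{-L},\qquad L\sim\frac{\log R}p.$$

Choose $\tau$ so that $\tau\sigma^2\eta_t=2L(t/T)^{-\theta}$. Then $\tau R^2=LT/(1-\theta)$. Put $T'=(2L)^{1/\theta}T$ and
$$\phi_t=\log\big(1+e^{L((t/T)^{-\theta}-1)}\big)\quad(t\le T'),\qquad\phi_t=0\quad(t>T').$$
Let $E_t$ be the event that $\|g_t\|_K\ge r_0$ or $t>T'$. For $t\ge2$,
$$\mathbb E\big(e^{\tau1_{E_t}\xi_t}\,|\,\mathcal F_t\big)\le e^{\phi_t}.\tag{11}$$
For $t\le T'$ this follows from (2), because $\xi_t\le0$ when $|v_t|\ge\sigma$. For $t>T'$ it follows from (4), because $\tau\sigma^2\eta_t<1$. Splitting the sum at $2T$, we also find
$$\sum_t\phi_t\le LT\int_0^1(s^{-\theta}-1)\,ds+2T\log2+T'e^{-L(1-2^{-\theta})}=\frac{\theta LT}{1-\theta}+O(T).$$

Suppose that $\|g_t\|_K>R$. Let $k$ be the last index not exceeding $\min\{t,T'\}$ with $\|g_k\|_K<r_0$. For large $R$ it exists, and $k<t$. The event $E_i$ holds for all $k<i<t$, so (2) gives
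$$\sum_{k<i<t}1_{E_i}\xi_i\ge R^2-r_0^2-B-\tfrac12\sigma^2\eta_1=(1-o(1))R^2 .$$
For each fixed $k$, apply Ville's inequality using (11). Summing over $k\le T'$, we obtain
$$P_1(R)\le T'\exp\Big(-(1-o(1))\frac{LT}{1-\theta}+\frac{\theta LT}{1-\theta}+O(T)\Big)=\exp\Big(-(1-o(1))\frac{T\log R}p\Big).$$

Finally, let $Y_j=\sup_t\|g_t^j\|_K$ and $\Psi(r)=\frac1pT_r\log(1+r)$. The function $\Psi$ is increasing and convex. For each $\delta\in(0,1)$, the last estimate gives
$$\mathbb P(Y_j\ge r)\le C_\delta e^{-(1-\delta)\Psi(r)}\qquad(r\ge0).$$
If $\sup_t\|\bar g_t\|_K>R$, the integers $n_j=\min\{\lfloor Y_j\rfloor,\lceil JR\rceil\}$ have sum at least $J(R-1)$. Summing over the possible tuples, and using independence and Jensen's inequality,
$$P_J(R)\le(JR+2)^JC_\delta^J\exp\big(-(1-\delta)J\Psi(R-1)\big).$$
Letting $R\to\infty$ and then $\delta\to0$ completes the proof. ∎
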